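# Exact Thresholds for Relaxing Complementarity in Mathematical Programming Problems with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how much complementarity must be given up before every long run of a complementarity active-set algorithm can be replaced by a short path. The problems have linear constraints and $n$ complementary pairs $(z_i,w_i)$, scaled to be at most one on the feasible set. Paths are polygonal and satisfy the linear constraints. Every run can be shortened to at most $2n+1$ segments on which $z^Tw\le n/8$. On the other hand, for each fixed $\delta>0$ and all large $n$, there is a nondegenerate problem whose only strongly stationary point cannot be reached from the initial point in fewer than $2^{n^c}$ segments on which $z^Tw\le(1/8-\delta)n$. Here $c>0$ is an absolute constant. The corresponding thresholds are $n/4$ for $\sum_i\min(z_i,w_i)$ and $n/2$ for the number of violated pairs. Monotone complementarity constraints admit short paths with a much smaller gap $z^Tw$. The thresholds return, even for the identity matrix, if a convex quadratic objective may not exceed its initial value.

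**Keywords** Complementarity · Mathematical programming problem with equilibrium constraints · Active-set algorithm · Regularization · Lower bounds

## 1 Introduction

We consider the mathematical programming problem with equilibrium constraints

$$\text{(MPEC)}\quad \min\ f(y,z,w), \tag{1a}$$
$$\text{s.t.}\quad Ew=q+Mz+Ny,\quad y\in K_y,\quad z\ge0,\quad w\ge0, \tag{1b}$$
$$z^Tw=0, \tag{1c}$$

where $z,w\in\mathbb R^n$, the matrices $E$ and $M$ need not be square, and $K_y$ is a polyhedron. The algorithm CASET of Júdice, Sherali, Ribeiro and Faustino [1] never leaves the feasible set. Under nondegeneracy and finiteness assumptions, it terminates after finitely many steps. Regularization and smoothing methods [2–4] tolerate a residual in (1c) instead, which may allow longer steps.

The purpose of this paper is to find how large this residual must be to guarantee a path with few steps. When $z$ and $w$ are scaled to be at most one on the feasible set, the answer is as follows.

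| Measure of violation | Threshold |
|---|---|
| Gap $z^Tw$ | $n/8$ |
| Natural residual $\sum_i\min(z_i,w_i)$ | $n/4$ |
| Fischer–Burmeister residual $\sum_i\big(z_i+w_i-\sqrt{z_i^2+w_i^2}\big)$ | $(2-\sqrt2)n/4$ |
| Number of violated pairs | $n/2$ |

At the threshold, every run of CASET can be shortened to $2n+1$ straight steps. At any fixed fraction of the threshold smaller than one, $2^{n^c}$ steps may be necessary. The lower bound applies to every method that respects (1b) and the residual bound along each of its steps, however the steps are computed. Such a method may violate all the complementarity conditions at once.

Exponentially long paths are known for parametric linear programs [5], for Lemke paths, which miss one complementarity condition [6], and for active-set methods under every pivot rule [7]. Segments in a neighborhood of the central path of a linear program are counted in [8]. We are not aware of an earlier determination of the thresholds above.

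The closest work in technique is that of Hirahara and Ohsaka [9] and Guruswami et al. [10] on approximate reconfiguration of constraint satisfaction problems. From them we take two ideas: certifying consecutive encoded states by a proof of proximity, and keeping several copies of a state, one of which is in transit. Rubinstein [11] used codes to separate the distant parts of a long path in fixed-point problems. Reaching the exact constant also requires decoding points of a polytope that may be far from all its integer points, and this is the main step of our proof.

In Sect. 2, the model is defined and the upper bounds are proved. Section 3 describes a polytope that stores an integer, and Sect. 4 turns it into a counter. The lower bounds are established in Sect. 5, which ends with some remarks on their scope.

## 2 Paths, Residuals and Upper Bounds

Write $x=(w,z,y)$. Let $P$ be the polyhedron (1b), let $F\subseteq P$ be the feasible set, and let $e$ denote a vector of ones. A *path* with $k$ segments is a sequence $x^0,\dots,x^k$ in $P$, together with the segments joining consecutive points. The iterates of CASET form a path contained in $F$.

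The MPEC is *normalized* if $z+w\le e$ on $F$. This can be arranged by scaling whenever $z$ and $w$ are bounded on $F$. Our examples also satisfy the following condition, which implies the nondegeneracy assumption of [1].

**Nondegeneracy Assumption** At every point of $F$, the gradients of the equations and active inequalities in (1b) are linearly independent.

We use two facts from [12]. A strongly stationary point has no feasible direction along which $f$ has negative derivative. Under the nondegeneracy assumption, every local minimizer is strongly stationary.

To treat all measures of violation together, put

$$\psi(a,a')=2(a+a')\min(a,a'),\qquad \rho(x)=\sum_i\psi(z_i,w_i),\qquad \nu(x)=|\{i:z_iw_i>0\}|.$$

A *residual* is any function $\Psi$ on $P$ such that

$$\rho(x)\le\Psi(x)\le\nu(x)\quad\text{whenever } z+w\le e. \tag{2}$$

The functions $\nu$, $4z^Tw$ and $2\sum_i\min(z_i,w_i)$ satisfy (2) term by term. So does $2+\sqrt2$ times the Fischer–Burmeister residual: by concavity and homogeneity, its $i$th term lies between $2\min(z_i,w_i)$ and $z_i+w_i$, and it vanishes if $z_iw_i=0$. The table therefore follows once we show that every residual has threshold $n/2$.

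The upper bound combines a greedy choice of shortcuts with the classical bounds of Plotkin and Rankin [13, 14].

**Theorem 2.1** *Every path contained in $F$ has a subsequence with the same endpoints that forms a path with at most $2n+1$ segments on which $\nu\le n/2$. For $\delta>0$, fewer than $1+1/\delta$ segments suffice for $\nu\le(1/2+\delta)n$. If the MPEC is normalized, the same holds for every residual.*

*Proof* For $x\in F$, let $s(x)\in\{-1,0,1\}^n$ be the sign vector of $z-w$. Say that $x,x'\in F$ conflict at $i$ if $s_i(x)s_i(x')=-1$. The pairs violated in the interior of $[x,x']$ are exactly the conflicts. In particular, consecutive points of the given path have no conflicts.

Fix $\delta\ge0$. Starting from the first point, jump repeatedly to the last point of the sequence that has at most $(1/2+\delta)n$ conflicts with the current one. Suppose that the end is reached after $k$ jumps. Any two nonconsecutive selected points have more than $(1/2+\delta)n$ conflicts. Taking every second selected point gives $j=\lfloor k/2\rfloor+1$ sign vectors whose pairwise inner products are less than $-2\delta n$.

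At most $n+1$ vectors of $\mathbb R^n$ have pairwise negative inner products [14]. Hence $k\le2j-1\le2n+1$. If $\delta>0$ and $j\ge2$, the squared norm of the sum of these vectors is less than $jn-2\delta nj(j-1)$. Thus $j<1+1/(2\delta)$ and $k<1+1/\delta$. The latter also holds if $j=1$.

In a normalized MPEC, $z+w\le e$ on the new segments, so (2) gives the last assertion. □

The case in which $E=I$ and $M$ is positive semidefinite (PSD) is singled out in [1]. Here a much smaller gap suffices, provided that the objective is ignored. The order $t^{-1/2}$ below is familiar from approximate regularization paths [15].

**Theorem 2.2** *Let $E=I$, let $M$ be PSD, not necessarily symmetric, and let the MPEC be normalized. For $t>0$, any two points of $F$ are joined by a path with at most $\max\{1,\frac32\sqrt{n/t}\}$ segments on which $z^Tw\le t$.*

*Proof* For $x,x'\in F$, put

$$\Gamma(x,x')=z^Tw'+z'^Tw=-(z'-z)^T(w'-w).$$

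Then $0\le\Gamma(x,x')\le n$, and the largest gap on $[x,x']$ is $\Gamma(x,x')/4$.

Let $x,x'$ be the given points. For $\theta\in[0,1]$, the linear complementarity problem (LCP) with parameter $y+\theta(y'-y)$ is feasible by convexity. A feasible LCP with a PSD matrix is solvable [16, Theorem 3.1.2]. Fix solutions $x(\theta)\in F$ with $x(0)=x$ and $x(1)=x'$.

Divide $[0,1]$ into $k$ equal intervals. Let $d_j$ be the increment of $z$ over the $j$th interval, let $\Gamma_j$ be the value of $\Gamma$ at its endpoints, and put $d=\sum_jd_j$. Convexity of the quadratic form of $M$ gives

$$\sum_j\Gamma_j=-\sum_jd_j^TMd_j-\tfrac1k\,d^TN(y'-y)\le-\tfrac1k\,d^T\big(Md+N(y'-y)\big)=\tfrac1k\Gamma(x,x')\le\tfrac nk. \tag{3}$$

Starting from $[0,1]$, bisect every interval whose value of $\Gamma$ exceeds $4t$. Put $a=\sqrt{n/(4t)}$. If $a\le1$, there is no bisection. Otherwise, (3) shows that at most $\min(2^i,a^22^{-i})$ intervals of depth $i$ are bisected. Choose $h$ with $2^h\le a<2^{h+1}$. The final number of intervals is at most

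$$1+\sum_{i\le h}2^i+\sum_{i>h}a^22^{-i}=2^{h+1}+a^22^{-h}\le3a.$$

The solutions at their endpoints form the required path. □

## 3 A Polytope That Stores an Integer

For the rest of the paper, fix $\delta\in(0,1/2)$ and put

$$\varepsilon=1/\lceil40/\delta\rceil,\qquad\gamma=8\varepsilon\le\delta/5,\qquad b=3/\varepsilon,\qquad L=1/\varepsilon^2.$$

Let $D\ge3$ be an integer. A quantity is called *polynomial* if it is at most an absolute power of $D$ times a factor depending only on $\delta$.

### 3.1 Encoding

We use the existence of assignment testers, also called proofs of proximity. They were introduced in [17, 18], and the following form is obtained in [19, Sect. 9]; see also [20].

**Theorem 3.1** *There are absolute constants $\kappa$ and $\sigma\in(0,1]$ with the following property. For each Boolean circuit $\Phi$ of size $S$, counting inputs, there is a list of $S^{O(1)}$ constraints on the input bits and $S^{O(1)}$ auxiliary bits. Each constraint involves at most $\kappa$ bits, and:*

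(i) *Every accepted input has an extension, computable in time $S^{O(1)}$, that satisfies all the constraints.*

(ii) *If an input differs from every accepted input in at least a fraction $\theta$ of its bits, then each of its extensions violates at least a fraction $\sigma\theta$ of the constraints.*

Identify $\{0,\dots,2^D-1\}$ with $\mathbb F_2^D$, and let $\Sigma=\mathbb F_2^b$. Under a random linear map $\mathbb F_2^D\to\Sigma^D$, the image of a fixed nonzero vector has at least $\varepsilon D$ zero symbols with probability at most $2^D2^{-b\varepsilon D}=2^{-2D}$. Hence there is a linear map $C$ such that

$$C(u)\text{ and }C(u')\text{ agree in fewer than }\varepsilon D\text{ positions whenever }u\ne u'. \tag{4}$$

Let $\Phi$ accept exactly the words $(C(u),C(u+1))$ with $0\le u\le2^D-2$, where $u+1$ is the integer successor of $u$. It has $2bD$ inputs. It can be given polynomial size by applying a left inverse of $C$ and encoding again. Apply Theorem 3.1 to $\Phi$, and let $m_0$ be the number of constraints. Each *position* $v\in\{1,\dots,D\}$ corresponds to $2b$ input bits, which form a pair of symbols in $\Sigma^2$.

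Next we group constraints and positions, as in the distance amplification of [21]. Put $\sigma'=\sigma\varepsilon/(2b)$, and choose $\Delta$, depending only on $\delta$, with $(1-\sigma')^\Delta\le\gamma/6$. A *block* consists of $\Delta$ constraints and $\Delta$ positions. There is a list of $J=\lceil(m_0+D+1)/\gamma\rceil$ blocks with the following property.

**Sampling Property** A set containing at least a fraction $\sigma'$ of the constraints, or of the positions, is avoided by fewer than $\gamma J$ blocks.

To see this, draw all entries independently and uniformly, and put $j=\lceil\gamma J\rceil$. A fixed set of this kind is avoided by at least $j$ blocks with probability at most $\binom Jj(\gamma/6)^j\le2^{-j}$. There are at most $2^{m_0}+2^D<2^j$ such sets.

Each block reads $\ell=\Delta(\kappa+2b)$ bits, listed with repetitions if necessary. A string in $\{0,1\}^\ell$ is *admissible* for the block if it gives equal values to repeated bits and satisfies the constraints of the block.

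We now define a polytope $R$ of locally consistent distributions, in the manner of [22]. A point $\xi\in R$ consists of:

- a number $\xi_j\in[0,1]$ for each input or auxiliary bit $j$;
- a probability distribution $\xi_v$ on $\Sigma^2$ for each position $v$;
- a probability distribution $\xi_B$ on the admissible strings of each block $B$, whose marginals on the bits and positions of $B$ are given by the corresponding $\xi_j$ and $\xi_v$.

This is a linear system of polynomial size. For $0\le u\le2^D-2$, the extension of $(C(u),C(u+1))$ in Theorem 3.1(i) defines a 0–1 point $c(u)\in R$. A Boolean circuit of polynomial size computes $c(u)$ from $u$.

For each block $B$ and each subset $A\subseteq\{0,1\}^\ell$, define an *output* $o(\xi)=\sum_{a\in A}\xi_B(a)$. On 0–1 points, the outputs of a block form the long code [23] of its string. There are polynomially many outputs, since $\ell$ depends only on $\delta$. Put

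$$\varphi(\xi)=\operatorname{avg}_o\,2\min\{o(\xi),1-o(\xi)\}=1-\operatorname{avg}_o|2o(\xi)-1|.$$

### 3.2 Decoding

The constant $1/2$ in the lower bound comes from the following elementary inequality.

**Lemma 3.2** *If $(p_a)$ is a probability vector and the $\chi_a$ are independent uniform signs, then $\mathbb E|\sum_a\chi_ap_a|\le\max\{1/2,\max_ap_a\}$.*

*Proof* If at least four weights are positive, the two smallest positive weights $p,p'$ satisfy $p+p'\le1/2$. Merging them leaves the right-hand side unchanged. It does not decrease the left-hand side, since $p\chi+p'\chi'$ is a convex combination of $(p+p')\chi$ and $(p+p')\chi'$.

We may therefore assume that there are three weights $p_1\ge p_2\ge p_3\ge0$. The expectation is then

$$\tfrac14\big(1+|1-2p_1|+(1-2p_2)+(1-2p_3)\big)=\max\{1/2,p_1\}.\qquad\square$$

It follows that a point with $\varphi$ slightly below $1/2$ already gives a majority to a stored integer.

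**Theorem 3.3** *If $\xi\in R$ and $\varphi(\xi)\le1/2-2\gamma$, then there is $u\in\{0,\dots,2^D-2\}$ such that*

$$\operatorname{avg}_v\,\xi_v\big(C(u)_v,C(u+1)_v\big)\ge1/2+6\varepsilon.$$

*Proof* Call a block *decided* if one of its strings has probability at least $1/2+\gamma$. The average of $|2o(\xi)-1|$ over the outputs of $B$ is $\mathbb E|\sum_a\chi_a\xi_B(a)|$. This is at most one for every block, and at most $1/2+\gamma$ for an undecided block by Lemma 3.2. Its average over all blocks is at least $1/2+2\gamma$. Hence at least $\gamma J$ blocks are decided.

Round bit $j$ to one if $\xi_j>1/2$, and to zero otherwise. In a decided block, the most probable string agrees with this rounding. Thus every decided block avoids both of the following sets:

(i) the constraints violated by the rounding;

(ii) the positions $v$ at which $\xi_v$ gives probability less than $1/2+\gamma$ to the rounded pair of symbols.

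By the sampling property, each set has relative size less than $\sigma'$. By Theorem 3.1(ii), the rounded input differs from some $(C(u),C(u+1))$ in fewer than $\varepsilon D$ bits. Since $\sigma'\le\varepsilon$, at least $(1-2\varepsilon)D$ positions satisfy $\xi_v(C(u)_v,C(u+1)_v)\ge1/2+\gamma$. The average is therefore at least $1/2+\gamma-2\varepsilon=1/2+6\varepsilon$. □

## 4 A Polytope That Counts

In this section, the stored integer is displayed on $L$ *panels*, which are rewritten in turn. This allows the integer to advance without loss of complementarity. We then show that it cannot advance quickly while the residual is below the threshold.

### 4.1 The Complementary Curve

For $\lambda\ge0$, the condition $\xi\in\lambda R$ is a linear system in $(\xi,\lambda)$, as usual in disjunctive programming [24]. Let $Q$ be the polytope of points $p=(\lambda_s,\xi^s,\zeta^s)_{s=0}^{L-1}$ that satisfy

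$$\lambda_s\ge0,\qquad\sum_s\lambda_s=1,\qquad\xi^s,\zeta^s\in\lambda_sR,$$

$$\sum_{a'\in\Sigma}\xi^s_v(a',a)=\sum_{a'\in\Sigma}\zeta^s_v(a,a')\quad\text{for all }s,\ v\text{ and }a\in\Sigma. \tag{5}$$

Denote the common value in (5) by $\pi_v^s(a)$. Then $\pi_v=\sum_s\pi_v^s$ is a probability distribution on $\Sigma$.

For $i=0,\dots,L-1$, panel $i$ shows the point

$$X^i=\sum_{s<i}\xi^s+\sum_{s>i}\zeta^s\in(1-\lambda_i)R.$$

A *check* is a pair $(i,o)$ consisting of a panel and an output. It defines two nonnegative affine functions on $Q$,

$$\alpha_{io}(p)=o(X^i),\qquad\beta_{io}(p)=1-\lambda_i-o(X^i).$$

Let $r(p)$ be the average of $\psi(\alpha_{io}(p),\beta_{io}(p))$ over all checks.

Put $U=2^{D-1}$ and $T=LU$. For an integer $t=Lu+s\in[0,T]$ with $0\le s<L$, define $p(t)\in Q$ by

$$\lambda_s=1,\qquad\xi^s=c(u),\qquad\zeta^s=c(u+1),$$

with all other variables zero. Extend $p(\tau)$ to $\tau\in[0,T]$ by linear interpolation.

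**Lemma 4.1** *For every check and every $\tau\in[0,T]$, we have $\alpha_{io}(p(\tau))\,\beta_{io}(p(\tau))=0$.*

*Proof* At time $t=Lu+s$, panel $s$ shows zero, the panels $i<s$ show $c(u+1)$, and the panels $i>s$ show $c(u)$. A panel that is nonzero at both $t$ and $t+1$ shows the same point at both times, including when $s=L-1$. Hence, throughout $[t,t+1]$, each $X^i$ is $1-\lambda_i$ times a 0–1 point of $R$. Every output of such a point is zero or one. □

### 4.2 Paths of Small Residual

For $0\le u\le2^D-2$, define a linear function and a relatively open subset of $Q$ by

$$h_u(p)=\operatorname{avg}_v\,\pi_v\big(\{C(u)_v,C(u+1)_v\}\big),\qquad H_u=\{p\in Q:h_u(p)>1/2+2\varepsilon\}.$$

Note that $h_0(p(0))=h_U(p(T))=1$.

**Theorem 4.2** *Every polygonal path in $Q$ from $H_0$ to $H_U$ on which $r\le1/2-3\gamma$ has at least $U/3$ segments.*

*Proof* First,

$$H_u\cap H_{u'}=\emptyset\quad\text{if }|u-u'|\ge2. \tag{6}$$

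Indeed, by (4), the sets of symbols defining $h_u$ and $h_{u'}$ are disjoint outside at most $4\varepsilon D$ positions. Hence $h_u+h_{u'}\le1+4\varepsilon$ on $Q$.

Next we show that every $p\in Q$ with $r(p)\le1/2-3\gamma$ belongs to some $H_u$. At least $(1-\varepsilon)L$ panels have $\lambda_i\le\varepsilon$. For such a panel, put $Y^i=X^i/(1-\lambda_i)\in R$. The average of $\psi$ over its checks is $(1-\lambda_i)^2\varphi(Y^i)$. If all these panels had $\varphi(Y^i)>1/2-2\gamma$, then

$$r(p)>(1-\varepsilon)^3(1/2-2\gamma)>1/2-3\gamma.$$

So Theorem 3.3 applies to one of these points $Y^i$ and supplies an integer $u$. By (5),

$$X^i_v\big(C(u)_v,C(u+1)_v\big)\le\sum_{s<i}\pi^s_v\big(C(u+1)_v\big)+\sum_{s>i}\pi^s_v\big(C(u)_v\big)\le\pi_v\big(\{C(u)_v,C(u+1)_v\}\big).$$

Averaging over $v$ gives $h_u(p)\ge(1-\varepsilon)(1/2+6\varepsilon)>1/2+2\varepsilon$, as claimed.

Finally, let $[p,p']$ be a segment of the path, with $p\in H_u$ and $p'\in H_{u'}$. The sets $H_k$ form a relatively open cover of the segment. Since $h_k$ is linear, each $H_k$ that meets the segment contains one of its endpoints. By connectedness, some $H_k$ containing $p$ meets some $H_{k'}$ containing $p'$. Three applications of (6) give $|u-u'|\le3$, and the theorem follows. □

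## 5 Lower Bounds for MPEC

It remains to realize the curve $p(\tau)$ by a nondegenerate MPEC in which almost all complementary pairs represent checks. We use the standard bounds on the encoding size of solutions of rational linear systems [25].

### 5.1 Construction of the Constraints

A *unit* is an equation $z_j=a_j^+=\max(a_j,0)$, where $a_j$ is affine in $\tau,z_1,\dots,z_{j-1}$. With $w_j=z_j-a_j$, this is equivalent to $z_j,w_j\ge0$ and $z_jw_j=0$. A sequence of units is thus a parametric LCP

$$w=\bar q+\bar Mz+\bar N\tau,\qquad z,w\ge0,\qquad z^Tw=0, \tag{7}$$

where $\bar M$ is lower triangular with unit diagonal. Forward substitution gives a unique solution, which is continuous and piecewise linear in $(\bar q,\tau)$.

**Lemma 5.1** *There are polynomially many units and an affine map $\hat p(z,\tau)$, all with coefficients of polynomial encoding size, such that $\hat p(z,\tau)=p(\tau)$ at the solution of (7) for every $\tau\in[0,T]$.*

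*Proof* Fix $s$. On the curve, $\lambda_s=(1-\operatorname{dist}(\tau-s,L\mathbb Z))^+$. An absolute value requires one unit, since $|a|=2a^+-a$. Put

$$d_D=|\tau-s|,\qquad d_j=|d_{j+1}-L2^j|,\quad j=D-1,\dots,0.$$

Then $d_j\in[0,L2^j]$, and each step preserves the distance to $L\mathbb Z$. Hence $\lambda_s=(1-d_0)^++(d_0-L+1)^+$.

Next put $t_D=\tau-s$ and, for $j=D-1,\dots,0$,

$$u_j=(t_{j+1}-L2^j+2)^+-(t_{j+1}-L2^j+1)^+,\qquad t_j=t_{j+1}-L2^ju_j.$$

We always have $u_j\in[0,1]$. If $\lambda_s>0$, then $|\tau-s-Lu|<1$ for an integer $u\in[0,U]$. Since $L\ge3$, downward induction shows that the $u_j$ are then the binary digits of $u$.

Feed these values to the circuits for $c(u)$ and $c(u+1)$, using $1-a$ for negation and $(a+a'-1)^+$ for conjunction. All values stay in $[0,1]$, and they are correct if $\lambda_s>0$. For each circuit output $a$, form $(\lambda_s+a-1)^+$. This equals $\lambda_sa$ if $\lambda_s>0$ and vanishes otherwise, so it is the required coordinate of $\xi^s$ or $\zeta^s$. □

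Rescale these units so that $z_j+w_j\le1/2$ for all $\tau\in[0,T]$. Given a large $n$, take $D=\lceil n^{2c}\rceil$, where $c>0$ is a sufficiently small absolute constant. Then $U/3\ge2^{n^c}$, and the numbers of these units, of checks and of inequalities defining $Q$ are each at most $\gamma n/2$.

For each check $(i,o)$, append copies of the *check unit*

$$z_j=\big((1-\varepsilon)(\alpha_{io}-\beta_{io})(\hat p(z,\tau))\big)^+.$$

Use the same number of copies for every check, as many as fit within $n$ units. Complete the list to $n$ units with $z_j=(-1/2)^+$. At least $(1-\gamma)n$ units are then check units. By Lemma 4.1, at the solution of (7) they satisfy

$$z_j=(1-\varepsilon)\alpha_{io}(p(\tau)),\qquad w_j=(1-\varepsilon)\beta_{io}(p(\tau)). \tag{8}$$

Choose a point $p^\circ$ in the relative interior of $Q$ and an affine projection $\Pi$ onto the affine hull of $Q$, both of polynomial encoding size. Define the affine map

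$$\tilde p(z,\tau)=(1-\varepsilon)\,\Pi(\hat p(z,\tau))+\varepsilon p^\circ.$$

Let $g(w,z,\tau)\ge0$ denote the following system of at most $4n$ affine inequalities:

$$\tilde p(z,\tau)\in Q,\qquad z+w\le e, \tag{9a}$$
$$z_j\ge\alpha_{io}(\tilde p)-2\varepsilon,\qquad w_j\ge\beta_{io}(\tilde p)-2\varepsilon\quad\text{for each unit }j\text{ of each check }(i,o). \tag{9b}$$

In (9a), we list only the inequalities of $Q$ that are strict at $p^\circ$. The others hold identically on the affine hull.

By (8) and the choice of $p^\circ$, all inequalities (9) hold with a uniform positive slack at the solutions of (7) with $\tau\in[0,T]$. Moreover, $h_0(\tilde p)\ge1-\varepsilon$ at $\tau=0$, and $h_U(\tilde p)\ge1-\varepsilon$ at $\tau=T$. Both the slack and a Lipschitz constant for forward substitution can be taken to have polynomial encoding size. Hence there is a rational $\eta>0$, of encoding size polynomial in $n$, with the following property.

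**Stability Property** If $\bar q$ is replaced by $\bar q+d$ with $\|d\|\le\eta$, then the solution of (7) satisfies $g\ge3\eta e$ for all $\tau\in[0,T]$. Its image under $\tilde p$ lies in $H_0$ for $\tau=0$ and in $H_U$ for $\tau=T$.

The next lemma transfers a residual bound to $Q$. It does not use the equations in (7).

**Lemma 5.2** *If $z,w\ge0$, $g(w,z,\tau)\ge0$ and $\rho\le(1/2-\delta)n$, then $r(\tilde p(z,\tau))\le1/2-3\gamma$.*

*Proof* The function $\psi$ is nondecreasing in each nonnegative argument. If the arguments have sum at most one, lowering each by at most $2\varepsilon$, while keeping them nonnegative, lowers $\psi$ by at most $8\varepsilon=\gamma$. By (9b), the average of $\psi(z_j,w_j)$ over the check units is therefore at least $r(\tilde p)-\gamma$. If $r(\tilde p)>1/2-3\gamma$, then

$$\rho>(1-\gamma)(1/2-4\gamma)n>(1/2-5\gamma)n\ge(1/2-\delta)n,$$

which is a contradiction. □

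### 5.2 Sharpness of the Thresholds

We can now prove that the constant $1/2$ in Theorem 2.1 cannot be lowered for any residual.

**Theorem 5.3** *There is an absolute constant $c>0$ such that, for every $\delta\in(0,1/2)$ and all sufficiently large $n$, some normalized MPEC with $n$ pairs has the following properties.*

(i) *It has a linear objective, $O(n)$ variables and constraints, and rational data of size polynomial in $n$. It satisfies the nondegeneracy assumption.*

(ii) *Its feasible set is a polygonal arc from $x^0$ to $x^*$ along which $f$ strictly decreases, and $x^*$ is its only strongly stationary point.*

(iii) *For every residual $\Psi$, every path from $x^0$ to $x^*$ on which $\Psi\le(1/2-\delta)n$ has at least $2^{n^c}$ segments.*

*Proof* Put $q'=\bar q+(\omega,\omega^2,\dots,\omega^n)^T$. Choose $\omega>0$ so small that $\|q'-\bar q\|\le\eta$ and that neither $q'$ nor $q'+T\bar N$ lies in a proper subspace spanned by columns of $[I,-\bar M,-\bar N]$. Each such subspace has a nonzero normal vector of polynomial encoding size. Membership thus forces $\omega$ to be a root of a nonzero polynomial with coefficients of polynomial encoding size. Its positive roots are at least $2^{-n^{O(1)}}$, so $\omega$ can be chosen with size polynomial in $n$.

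With $y=(\tau,y')$, consider the MPEC

$$\min\ -\tau,$$
$$\text{s.t.}\quad w=q'+\bar Mz+\bar N\tau,\qquad y'=g(w,z,\tau),$$
$$0\le\tau\le T,\qquad y'\ge0,\qquad z,w\ge0,\qquad z^Tw=0.$$

It is normalized by (9a). By the stability property, it has exactly one feasible point for each $\tau\in[0,T]$, and $y'>0$ there. Thus $F$ is a polygonal arc. Let $x^0$ and $x^*$ be its points with $\tau=0$ and $\tau=T$.

Nondegeneracy is equivalent to full row rank of the columns of the variables that are not at a bound. Each row of $y'=g$ has its own positive variable, so only the first $n$ rows matter. In these rows, the span of those columns contains $q'$ if $\tau<T$, and contains $q'+T\bar N$ if $\tau=T$. By the choice of $\omega$, this span is $\mathbb R^n$. This proves (i).

Every feasible point with $\tau<T$ has a feasible descent direction along the arc, and $x^*$ is a global minimizer. This proves (ii).

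By (2), (9a) and Lemma 5.2, the affine map $\tilde p$ takes a path as in (iii) to a polygonal path in $Q$ on which $r\le1/2-3\gamma$. By the stability property, this path leads from $H_0$ to $H_U$. Theorem 4.2 shows that it has at least $U/3\ge2^{n^c}$ segments. □

By Theorem 2.2, property (iii) cannot hold for the gap when $E=I$ and $M$ is PSD. The next theorem shows that descent methods nevertheless face the same threshold in that case.

**Theorem 5.4** *For every $\delta\in(0,1/2)$ and all sufficiently large $n$, there are a normalized MPEC with $n$ pairs and a feasible point $x^0$ with the following properties.*

(i) *We have $E=M=I$, the set $K_y$ is a product of $O(n)$ intervals, and $f$ is convex quadratic. The data are rational of size polynomial in $n$, and the nondegeneracy assumption holds.*

(ii) *Exactly one strongly stationary point $x^*$ satisfies $f(x^*)\le f(x^0)$. A path in $F$ along which $f$ strictly decreases joins $x^0$ to $x^*$.*

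(iii) *For every residual $\Psi$, every path from $x^0$ to $x^*$ on which $f\le f(x^0)$ and $\Psi\le(1/2-\delta)n$ has at least $2^{n^c}$ segments.*

*Proof* Let $y=(\tau,y',y'')$, with $0\le\tau\le T$, $y'\ge0$ and $-e\le y''\le e$. The remaining constraints are

$$w=z+y'',\qquad z,w\ge0,\qquad z^Tw=0.$$

On $F$, we have $z_i+w_i=|y_i''|\le1$. At least one of $w_i,z_i,y_i''$ is not at a bound, and these variables occur only in row $i$. Hence the MPEC is normalized and nondegenerate. Define the affine functions

$$d=w-\bar q-\bar Mz-\bar N\tau,\qquad d'=g(w,z,\tau)-\eta e-y',$$

and put

$$f=-\tau+\frac{T}{\eta^2}\big(\|d\|^2+\|d'\|^2\big).$$

This gives (i).

By the stability property, each triple $(\tau,d,d')$ with $\tau\in[0,T]$ and $\|d\|,\|d'\|\le\eta$ determines exactly one point of $F$. Indeed, the perturbed problem (7) determines $z$ and $w$, and $g\ge3\eta e$ then gives the bounds on $y'$ and $y''$. This point is a continuous piecewise linear function of the triple. Let $x^0$ and $x^*$ correspond to $(0,0,0)$ and $(T,0,0)$. Then $f(x^0)=0$, and $x^*$ is a global minimizer.

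Every point of $P$ with $f\le0$ has $\|d\|,\|d'\|\le\eta$. If this point is feasible and differs from $x^*$, move its triple linearly to $(T,0,0)$. This yields a path in $F$ along which $f$ strictly decreases, with negative initial derivative. Thus (ii) holds.

Finally, every point of $P$ with $f\le0$ satisfies $g=\eta e+y'+d'\ge0$. Hence Lemma 5.2 and Theorem 4.2 apply as in the preceding proof, and (iii) follows. □

These results concern the existence of short paths. The shortcuts of Theorem 2.1 are chosen with knowledge of the whole run, so they do not provide an efficient algorithm. The lower bounds require the residual bound along entire steps, since otherwise a single jump to $x^*$ would be allowed. The size at which the examples take effect grows very rapidly as $\delta$ decreases, and we leave open whether $2^{n^c}$ can be improved to $2^{\Omega(n)}$ for the gap.

Within this model, the finite termination of CASET cannot be improved to a polynomial number of steps by replacing (1c) with $z^Tw\le tn$, or with $z_iw_i\le t$ for all $i$, for any fixed $t<1/8$. With $z^Tw\le n/8$, a path with linearly many steps can replace every run on a normalized problem.
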